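# A direct proof of the Mycielski–Świerczkowski estimate for approximation with reproducing kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mycielski and Świerczkowski bounded the error of an algorithm which approximates a function by linear combinations of reproducing kernels, in terms of the least norm of a vector interpolating the data. We prove their theorem, under its original assumptions, by adding up the interpolation equations and expanding one squared norm. No projections, telescoping sums or auxiliary lemmas are used.

## 1. Introduction and results

This note gives a short proof of the main theorem of J. Mycielski and S. Świerczkowski [8]. That theorem concerns an algorithm $\mathcal A$ of Faber and Mycielski [2]. It is proved in [8] by identifying $\mathcal A$ with the projection method of Kaczmarz [5] and following the distance to a solution from step to step (see [4, 6, 10, 11] for later work on that method). Here it is read off from a single linear equation. The earlier argument is itself short and the algebra used below is classical, so the gain is one of economy, and no new identity is claimed. The proofs are compared in Section 3.

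Let $X$ be a set, let $h:X^2\to\mathbb C$ satisfy $h(x,x)=1$ for all $x$, and let $x_0,x_1,\ldots\in X$. To a function $f:X\to\mathbb C$ the algorithm $\mathcal A$ assigns $f_0=0$ and

$$(\mathcal A)\qquad f_{n+1}(x)=f_n(x)+a_nh(x,x_n),\qquad a_n=f(x_n)-f_n(x_n).$$

Thus $f_{j+1}$ agrees with $f$ at $x_j$, that is,

$$f(x_j)=\sum_{i\le j}a_ih(x_j,x_i).\tag{1}$$

Two special cases show what kind of estimate is at stake. They are derived in Section 2.

EXAMPLE (A) (from [8]). Let $X=(0,1)$, and let $h(x,y)$ be $x/y$ for $x\le y$ and $(1-x)/(1-y)$ for $x\ge y$. If $f$ is absolutely continuous on $[0,1]$, $f(0)=f(1)=0$ and $f'\in L^2$, then

$$|f(x)-f_n(x)|^2\le x(1-x)\Big(\int_0^1|f'|^2-\sum_{i<n}\frac{|a_i|^2}{x_i(1-x_i)}\Big).$$

EXAMPLE (B) (Bessel's inequality). If $e_0,\ldots,e_n$ are orthonormal vectors of a Hilbert space $H$ and $\varphi\in H$, then $\sum_{i\le n}|\langle\varphi,e_i\rangle|^2\le\|\varphi\|^2$.

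The general statement in [8] allows two settings. (Inner products are linear in the first variable.)

(a) A Hilbert space $H$ and a map $k:X\to H\setminus\{0\}$ are given, and

$$h(x,y)=\frac{\langle k(y),k(x)\rangle}{\|k(y)\|^2}.\tag{h}$$

(b) The function $h$ is given, some $a\in X$ satisfies $h(a,y)\ne0$ for all $y$, and the kernel

$$k(x,y)=\frac{h(y,a)}{\overline{h(a,y)}}\,h(x,y)\tag{k}$$

is positive definite, i.e., its matrix on every finite subset of $X$ is Hermitian and positive semidefinite. Then $H$ denotes the Hilbert space with reproducing kernel $k$ (see [1]). It contains the functions $k(y)=k(\cdot,y)$, and $\langle k(y),k(x)\rangle=k(x,y)$.

Putting $x=y$ in (k) shows that the fraction there equals $\|k(y)\|^2$. So (b) is a case of (a) when no $k(y)$ is zero, as is tacitly assumed in [8]. Zero vectors are dealt with in Remark 2.

In both settings let

$$|f|_{xn}=\inf\{\|\varphi\|:\varphi\in H,\ \langle\varphi,k(y)\rangle=f(y)\text{ for }y=x_0,\ldots,x_{n-1},x\},$$

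where $\inf\emptyset=\infty$.

THEOREM (Mycielski and Świerczkowski). *Assume* (a) *or* (b). *Let $f:X\to\mathbb C$ be arbitrary, and let $f_n$, $a_n$ be given by $f_0=0$ and $(\mathcal A)$. Then for all $x\in X$ and $n\ge0$,*

$$|f(x)-f_n(x)|\le\|k(x)\|\Big(|f|_{xn}^2-\sum_{i<n}|a_i|^2\|k(x_i)\|^{-2}\Big)^{1/2}.$$

The right side is read as $\infty$ when $|f|_{xn}=\infty$. The proof, in Section 4, also shows that the expression in parentheses is nonnegative, and it applies unchanged to real scalars. Uniform approximation follows as in [8].

COROLLARY. *Assume* (a) *and $\sup_{x,n}|f|_{xn}<\infty$. Suppose that for some $\delta>0$,*

$$\frac{|a_n|}{\|k(x_n)\|}\ge\delta\,\frac{|f(x)-f_n(x)|}{\|k(x)\|}\qquad\text{for all }x\text{ and }n.$$

*Then $|f(x)-f_n(x)|/\|k(x)\|\to0$ uniformly in $x$.*

Indeed, by the Theorem the series $\sum|a_i|^2\|k(x_i)\|^{-2}$ converges, so its terms tend to $0$.

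## 2. Derivation of (A) and (B) from the Theorem

Proof of (A). Take $H=L^2(0,1)$ and $k(y)=\mathbf 1_{(0,y)}-y$. Then $\langle k(y),k(x)\rangle=\min(x,y)-xy$, which gives $\|k(y)\|^2=y(1-y)$ and (h). Since $\langle f',k(y)\rangle=f(y)$ for all $y$, we have $|f|_{xn}\le\|f'\|$. ∎

Proof of (B). Take $X=\{0,\ldots,n\}$, $x_i=i$, $k(i)=e_i$ and $f(i)=\langle\varphi,e_i\rangle$ for $i\le n$. Then $f_i(i)=0$, $a_i=f(i)$ and $|f|_{xn}\le\|\varphi\|$. Apply the Theorem at $x=n$. ∎

## 3. The algorithm of Kaczmarz and the Gram matrix

This section serves only for comparison. We know of two earlier routes to the inequality behind the Theorem.

The first is that of [8]; see also [10, §1] and [11, Lemma 1]. One represents each $f_j$ by a vector of $H$, checks that these vectors obey the recursion of Kaczmarz, and fixes an interpolating vector $\varphi$. Each step is orthogonal to the error which remains after it. This gives $n+1$ Pythagorean identities, whose sum telescopes.

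The second uses matrices [4, 10]. Let $M$ be the strictly lower triangular part of the Gram matrix of the normalized vectors $k(x_j)$, and put $I+U=(I+M)^{-1}$. The normalized errors are the inner products of $\varphi$ with the auxiliary vectors of Kwapień and Mycielski [6]. The Gram matrix of those vectors is $I-UU^*$ ([10, Lemma 2]), so they satisfy Bessel's inequality.

The proof below has no sequence of error vectors and no orthogonality relations, and it inverts no matrix. It uses one linear equation for $\varphi$ and the expansion of one squared norm. This is also what the textbook proof of the special case (B) uses.

## 4. Proof of the Theorem

The assertion does not involve $x_n$, so we may take $x_n=x$. Then $a_n=f(x)-f_n(x)$. Put

$$v_j=a_j\|k(x_j)\|^{-2}k(x_j),\qquad s=v_0+\dots+v_n.$$

Since $\|v_j\|=|a_j|/\|k(x_j)\|$, the assertion says that $\sum_{j\le n}\|v_j\|^2\le\|\varphi\|^2$ for every $\varphi\in H$ such that $\langle\varphi,k(x_j)\rangle=f(x_j)$ for all $j\le n$.

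For such a $\varphi$, (1) and (h) give $\langle\varphi,k(x_j)\rangle=\sum_{i\le j}\langle v_i,k(x_j)\rangle$. Replace $k(x_j)$ on both sides by its multiple $v_j$ and add over $j$:

$$\langle\varphi,s\rangle=\sum_{i\le j\le n}\langle v_i,v_j\rangle.\tag{2}$$

This sum and its complex conjugate together contain every term of $\|s\|^2=\sum_{i,j\le n}\langle v_i,v_j\rangle$ once, and the diagonal terms once more. Hence

$$\|s\|^2+\sum_{j\le n}\|v_j\|^2=2\operatorname{Re}\langle\varphi,s\rangle\le\|s\|^2+\|\varphi\|^2.$$

Cancel $\|s\|^2$. ∎

Remark 1. The last inequality is $\|\varphi-s\|^2\ge0$, and the same term is discarded in [8]. But the Pythagorean identities there use the $n+1$ interpolation conditions one by one, whereas here $\varphi$ need only satisfy (2). By (1) and (h), the right side of (2) equals

$$T=\sum_{j\le n}\overline{a_j}\,f(x_j)\|k(x_j)\|^{-2}\qquad(x_n=x).$$

If $s\ne0$, then $\varphi=Ts/\|s\|^2$ satisfies (2). So in setting (a), when $s\neq0$, the Theorem holds with $|f|_{xn}$ replaced by the explicit number $|T|/\|s\|$. By (2) and the Schwarz inequality this number is at most $|f|_{xn}$, and it is finite even if no interpolating vector exists. For instance, if $H=\mathbb C$, $k\equiv1$, $n=1$, $f(x_0)=1$ and $f(x)=2$, then it equals $3/2$, while $|f|_{x1}=\infty$.

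Remark 2. Read literally, (b) permits $k(y)=0$. The Theorem remains true in that case if the terms with $k(x_i)=0$ are counted as $0$. Let $\varphi$ be as in the proof, and put $v_j=0$ whenever $k(x_j)=0$. We claim that $a_j=0$ for all such $j\le n$. If $j$ were the first exception, we would have $a_ih(y,x_i)=\langle v_i,k(y)\rangle$ for all $i<j$ and all $y$. This gives $f_j(x_j)=0=\langle\varphi,k(x_j)\rangle=f(x_j)$, a contradiction. Therefore $a_ih(y,x_i)=\langle v_i,k(y)\rangle$ for all $i\le n$, and (2) and $\sum_{j\le n}\|v_j\|^2\le\|\varphi\|^2$ follow as before. If $k(x)\ne0$ this is the assertion. If $k(x)=0$, then $a_n=0$ and both sides of the assertion vanish.

## 5. Acknowledgements

The Theorem, the Corollary and the device of treating $x$ as one more sample point are due to Mycielski and Świerczkowski [8]. The work closest to Section 4 is that of Haller and Szwarc [4], Szwarc [10, (14)] and Yu and Diakonikolas [11, (10) and Claim 1], who use the triangular halves of the Gram matrix to study the Kaczmarz method. The same splitting is classical for the Gauss–Seidel method (see Reich [9]), and the corresponding identity for partial sums is a standard tool in adaptive control (see Landau [7]). The last inequality of the proof is weak duality for the least norm problem; for duality in the Kaczmarz method see Gower and Richtárik [3].
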